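# Relative sensitivity bounds for finite imprecise Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every transition probability of a Markov chain with $d$ states is known up to a factor $\kappa$. If the true probabilities are constant in time, a theorem of O'Cinneide determines all stationary probabilities up to a factor $\kappa^{2(d-1)}$, however slowly the chain mixes. In an *imprecise Markov chain* the probabilities may change at every step, and that theorem no longer applies. We prove its counterpart. Every limit lower and upper probability is within a factor $(d\kappa)^{O(d^2)}$ of the nominal stationary probability, and within a factor $1\pm O(d^2(\kappa-1))$ when this error is small. The constants are absolute, so rare transitions, slow mixing and near-periodicity have no effect. The order $d^2$ is optimal for both the lower and the upper probabilities.

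## 1 Setting the scene

The transition probabilities of a Markov model are seldom known exactly, and a sensitivity analysis should tell us how much of this ignorance reaches the conclusions. De Cooman, Hermans and Quaeghebeur (2008, 2009) made such an analysis tractable by letting the probabilities be chosen anew, at every step, from given credal sets. They showed that the resulting lower and upper expectations obey a backwards recursion, and that they converge under a regularity condition. Their theorem does not say how far apart the two limits are. In one of their examples, an arbitrarily small imprecision leads to a vacuous limit.

Existing estimates are of two kinds. The first kind uses coefficients of ergodicity (Mitrophanov, 2005; Škulj, 2016), and deteriorates when the chain mixes slowly. The second starts with O'Cinneide (1993), who showed that relative errors can be controlled by the number of states alone; see Solan and Vieille (2003) and Thiede et al. (2015) for refinements.

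Results of the second kind concern a perturbation that is constant in time. This suffices for long-run time averages, but the limit bounds at a single time can be wider (T'Joens and De Bock, 2021; Sangalli et al., 2026). For time-inhomogeneous chains, Saloff-Coste and Zúñiga (2009) call the desired property *stability*, and use it as a hypothesis in their convergence bounds. We prove that it holds for every relative perturbation of a fixed chain, with a constant that depends only on the number of states and the size of the perturbation.

We first recall the classical theory. Section 2 states the main theorem, and Sections 3 and 4 prove it for small and for arbitrary imprecision. Section 5 shows that it is sharp.

### 1.1 Perturbation of classical Markov chains

Throughout, $\mathscr X$ is a set of $d\ge2$ states, and $P$ is an irreducible *nominal* transition matrix with stationary distribution $\pi$. We write $\mu(h):=\sum_x\mu(x)h(x)$. Probabilities $\mathbb P_x$ and expectations $\mathbb E_x$ refer to the nominal chain started in $x$. The *flux* along an edge is $c(x,y):=\pi(x)P(x,y)$. The total flux into any set equals the total flux out of it.

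A transition matrix $Q$ is *$\kappa$-close* to $P$ if $\kappa^{-1}P\le Q\le\kappa P$ entrywise.

**Theorem 1** (Classical Relative Bound; O'Cinneide, 1993). *The stationary distribution of a matrix that is $\kappa$-close to $P$ lies between $\kappa^{-2(d-1)}\pi$ and $\kappa^{2(d-1)}\pi$.*

For quantities summed over time, a cut argument in the style of Hellman and Cover (1970) also handles time-varying perturbations.

**Lemma 2** (Occupation Lemma). *Let a chain start in $x$ and move according to any sequence of matrices that are $\kappa$-close to $P$. Let $O(z)$ be its expected number of visits to $z$ before a bounded stopping time. Then $O(z)/\pi(z)\le\kappa^{2(d-1)}O(x)/\pi(x)$.*

*Proof.* The chain leaves a non-empty set $S\not\ni x$ no more often than it enters it. The nominal fluxes in the two directions are equal and positive, so $\min_S O/\pi\le\kappa^2\max_{S^c}O/\pi$. Apply this to the superlevel sets of $O/\pi$ that do not contain $x$. ∎

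## 2 Towards relative bounds for imprecise Markov chains

A stationary imprecise Markov chain has a credal set $\mathscr Q(\cdot|x)$ for each state $x$, and an upper transition operator
$$\overline{\mathrm T}h(x):=\max\{q(h):q\in\mathscr Q(\cdot|x)\}.$$
We call it $\kappa$-close to $P$ if every matrix with rows in these sets is. For instance, if the upper transition probabilities are at most $\kappa$ times the lower ones, then the chain is $\kappa$-close to each of these matrices.

Suppose that $P$ is regular, meaning that some power of $P$ is positive. Then $\min\overline{\mathrm T}^nI_{\{y\}}>0$ for some $n$ and all $y$. By Theorem 7 of De Cooman et al. (2008), $\overline E_1(\overline{\mathrm T}^nh)$ converges to a limit $\overline E_\infty(h)$ that does not depend on the initial upper expectation $\overline E_1$, and $\overline E_\infty\circ\overline{\mathrm T}=\overline E_\infty$. We put $\underline E_\infty(h):=-\overline E_\infty(-h)$.

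A *trajectory* is a sequence $(\mu_t)_{t\in\mathbb Z}$ with $\mu_{t+1}=\mu_tQ_t$, where every $Q_t$ is $\kappa$-close to $P$, and where $\mu_t=\pi$ and $Q_t=P$ for $t<0$. Its *density* is $r_t(y):=\mu_t(y)/\pi(y)$. Choosing maximising rows in the backwards recursion shows that $\pi(\overline{\mathrm T}^nh)=\mu_n(h)$ for some trajectory. Bounds on densities therefore carry over to $\overline E_\infty$ and $\underline E_\infty$.

**Theorem 3** (Relative Bound, Imprecise Form). *Every trajectory satisfies, for all $t$ and $y$:*

1. $(d\kappa)^{-300d^2}\le r_t(y)\le(d\kappa)^{300d^2}$;
2. $|r_t(y)-1|\le K/(1-K)$, *provided that $K:=17d^2(\kappa-1)<1$.*

*If $P$ is regular, the same bounds hold for $\underline E_\infty(h)/\pi(h)$ and $\overline E_\infty(h)/\pi(h)$, for every imprecise Markov chain that is $\kappa$-close to $P$ and every non-zero $h\ge0$.*

The hardest part is the lower bound in 1. It says that no timing of the perturbations can starve a state, even for a single step. Together with Proposition 11 below, the theorem gives the order of the worst case.

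**Corollary 4.** *Let $d\ge4$, and let $\Gamma(d,\kappa)$ be the supremum of $\log(\overline E_\infty(h)/\underline E_\infty(h))$ over all regular $P$ on $d$ states, all imprecise Markov chains $\kappa$-close to $P$, and all non-zero $h\ge0$. Then*
$$4\lfloor(d-2)^2/4\rfloor\log\kappa\le\Gamma(d,\kappa)\le600\,d^2\log(d\kappa).$$
*Moreover, $\Gamma(d,\kappa)=\Theta(d^2\log\kappa)$, with absolute constants, both for $\kappa\le1+1/(68d^2)$ and for $\kappa\ge d$.*

In these ranges, allowing the probabilities to vary in time changes the exponent in Theorem 1 from order $d$ to order $d^2$.

## 3 Sensitivity analysis for small imprecision

We prove more than part 2 of Theorem 3. The whole effect of a small perturbation is dominated by a random delay of the nominal chain.

**Theorem 5** (Domination by Delay). *Let $\varepsilon_x\ge0$ and $K:=17d\sum_x\varepsilon_x<1$. There is a sequence $w_s\ge0$ with $\sum_sw_s\le K/(1-K)$ that has the following property. Let $Q_t$ be transition matrices with $|Q_t(x,y)-P(x,y)|\le\varepsilon_xP(x,y)$, and let $\mu_0$ be any distribution. Put $\mu_n:=\mu_0Q_0\cdots Q_{n-1}$ and $\nu_n:=\mu_0P^n$. Then for all $n$ and all $h\ge0$,*
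$$|\mu_n(h)-\nu_n(h)|\le\sum_{s=0}^nw_s\,\nu_{n-s}(h).\tag{1}$$

Part 2 of Theorem 3 is the case $\mu_0=\pi$, $\varepsilon_x=\kappa-1$.

Consider the seminorms
$$D_xf:=\sum_yP(x,y)\,|f(y)-Pf(x)|=2\sum_yP(x,y)\,(f(y)-Pf(x))_+ .$$
They satisfy $|(Q_t-P)f(x)|\le\varepsilon_xD_xf$, and $D_xf\le2Pf(x)$ for $f\ge0$. We write $*$ for convolution in time. For $A\subseteq\mathscr X$, let $P_A$ be $P$ with the rows and columns outside $A$ set to zero.

The next proof uses a convex potential, as does the weight lemma of Braverman et al. (2014) for doubly stochastic chains. Here the kinks of the potential are placed at time-shifted values of one solution, and weighted by the tail of a return time.

**Lemma 6.** *For $x,k\in A$, we have $\pi(x)\sum_{t\ge0}D_x(P_A^tI_{\{k\}})\le4\pi(A)$.*

*Proof.* Put $f_t:=P_A^tI_{\{k\}}$ and $a_t:=f_t(x)$, with $a_t:=0$ for $t<0$. Start the nominal chain in $k$, and let $\tau\ge1$ be its first time in $\{k\}\cup A^c$. Define
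$$v_s:=\mathbb P_k(\tau>s),\qquad F_s:=\mathbb P_k(\tau=s,X_\tau=k),\qquad e_s:=\mathbb P_k(\tau=s,X_\tau\notin A).$$
We use three facts.

- $\sum_sv_s\le\pi(A)/\pi(k)$, since the right-hand side is the expected time spent in $A$ during an excursion from $k$.
- $F*a\le a$, by decomposing at the previous visit to $k$.
- $\sum_t(e*a)_t\le1$, since the terms $a_te_s$ are probabilities of disjoint events, indexed by the last visit to $k$ before leaving $A$ and the time of leaving.

For $u\ge0$ put $\chi_t(u):=\sum_{s\ge0}v_s(u-a_{t-s})_+$. This function is convex, non-negative, and zero at $u=0$. Since $v_{s-1}-v_s=F_s+e_s$ is a probability distribution on $s\ge1$, Jensen's inequality gives
$$\chi_{t+1}(u)-\chi_t(u)=(u-a_{t+1})_+-\sum_{s\ge1}(F_s+e_s)(u-a_{t+1-s})_+\le(e*a)_{t+1}.$$

Let $\Psi_t:=\sum_{z\in A}\pi(z)\chi_t(f_t(z))$. For $z\in A$, convexity gives
$$\chi_{t+1}(f_{t+1}(z))\le\sum_yP(z,y)\chi_{t+1}(f_t(y)).$$
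For $z=x$, the term $s=0$ of $\chi_{t+1}$ alone leaves a gap of $\frac12D_xf_t$ in this inequality. Summing with the weights $\pi(z)$ and using stationarity, we obtain
$$\Psi_{t+1}+\tfrac12\pi(x)D_xf_t\le\sum_{y\in A}\pi(y)\chi_{t+1}(f_t(y))\le\Psi_t+\pi(A)(e*a)_{t+1}.$$
Now sum over $t$, and use $\Psi_0\le\pi(k)\sum_sv_s\le\pi(A)$. ∎

**Lemma 7.** *For every $x$, we have $\sum_{t\ge0}D_x(P^tI_{\{x\}})\le16d$.*

*Proof.* For $j\ge0$, put $A_j:=\{z:\pi(z)\le2^{-j}\}$ and $H_j:=A_j\setminus A_{j+1}$. Given a path that ends in $x$, take the least $j$ for which it visits $H_j$, and split it at its last visit to $H_j$. This gives
$$P^tI_{\{x\}}=\sum_{j:\,x\in A_j}\ \sum_{k\in H_j}\ \sum_{s=0}^tb_k(s)\,P_{A_j}^{t-s}I_{\{k\}},$$
where $b_k(s):=\mathbb P_k(X_1,\dots,X_s\in A_{j+1},\,X_s=x)$.

The same decomposition for the stationary chain shows that $\sum_{k\in H_j}\pi(k)\sum_sb_k(s)\le\pi(x)$. Hence $\sum_{k\in H_j}\sum_sb_k(s)\le2^{j+1}\pi(x)$. By Lemma 6, the sum in the statement is at most
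$$\sum_j8\cdot2^j\pi(A_j)=8\sum_z\pi(z)\sum_{j:\,2^j\le1/\pi(z)}2^j\le16d.\qquad∎$$

*Proof of Theorem 5.* Put $\rho_x(0):=2$ and $\rho_x(s+1):=D_x(P^sI_{\{x\}})$. By Lemma 7, $\rho_x$ has total mass at most $17d$. Let $\rho:=\sum_x\varepsilon_x\rho_x$ and $w:=\rho+\rho*\rho+\cdots$. Then $w$ has mass at most $K/(1-K)$, and $w=(\delta_0+w)*\rho$.

Fix $h\ge0$ and let $\beta_x(n):=\mathbb E_x[h(X_n);\,X_1,\dots,X_n\ne x]$. Splitting paths at their last visit to $x$ gives
$$\nu_\bullet(x)*\beta_x\le\nu_\bullet(h)\qquad\text{and}\qquad P^th=g_t+\sum_{s=0}^t\beta_x(t-s)P^sI_{\{x\}}.$$
Here $g_t\ge0$ collects the paths that avoid $x$, so $Pg_t(x)=\beta_x(t+1)$. It follows that $D_x(P^th)\le(\rho_x*\beta_x)(t+1)$.

We prove (1) by induction on $n$, the case $n=0$ being trivial. The induction hypothesis gives $\mu_s(x)\le((\delta_0+w)*\nu_\bullet(x))(s)$ for $s<n$. Therefore
$$\begin{aligned}|\mu_n(h)-\nu_n(h)|&=\Big|\sum_{s<n}\mu_s(Q_s-P)P^{n-1-s}h\Big|\\&\le\sum_x\varepsilon_x\big((\delta_0+w)*\nu_\bullet(x)*\rho_x*\beta_x\big)(n)\le(w*\nu_\bullet(h))(n).\qquad∎\end{aligned}$$

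## 4 Sensitivity analysis for arbitrary imprecision

The series that defines $w$ may diverge once $K\ge1$, so part 1 of Theorem 3 needs a different method. Fix a trajectory. Order the states by $\pi$, breaking ties arbitrarily, and call the larger of two states the *heavier*.

### 4.1 The upper bound

**Proposition 8.** *For all $t$ and $y$, we have $r_t(y)\le(8d\kappa^{4d+1})^d$.*

*Proof.* Let $A$ be a non-empty proper subset of $\mathscr X$ with hitting time $\tau$. For $z\notin A$, let $p_z(m)$ be the largest probability of $\tau>m$ for a chain that starts in $z$ and uses $\kappa$-close matrices.

For $m\ge2$, toss an independent coin with success probability $2/m$ at every step. Form a chain with at most $2d$ states that records the position outside $A$ and the number of successes. It moves to a state $o$ on entering $A$, and to a state $\dagger$ on a second success outside $A$. From $\dagger$ it moves to $o$, and from $o$ it restarts in $z$.

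Apply Lemma 2 to the states reachable from $o$, stopping at the first return to $o$ (truncate this time and pass to the limit). The probability of reaching $\dagger$ is at most $\kappa^{4d}$ times its nominal value. Among $m$ tosses there are at least two successes with probability at least $\frac12$. Hence
$$p_z(m)\le2\kappa^{4d}\,\mathbb E_z\min\{1,2\tau^2/m^2\},\qquad\text{and so}\qquad\sum_{m\ge0}p_z(m)\le8\kappa^{4d}\,\mathbb E_z\tau.$$

Suppose that $r_t\le U$ on $A$ at all times. Decomposing at the last visit to $A$ gives
$$\mu_t(A^c)\le\kappa U\sum_{x\in A,\,z\notin A}c(x,z)\sum_{m\ge0}p_z(m)\le8\kappa^{4d+1}U\pi(A^c),$$
because $\sum_{x\in A,z\notin A}c(x,z)\mathbb E_z\tau=\pi(A^c)$. The heaviest state outside $A$ therefore has density at most $8d\kappa^{4d+1}U$. Start with $A$ consisting of the heaviest state of all, for which $U=d$ works, and add the others in order. ∎

### 4.2 Lifetimes and phases

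For the lower bound, we show that a low density at one time forces low densities over ever longer periods in the past. Eventually these periods reach the negative times, where the density is one. The scheme resembles a chain of parabolic Harnack inequalities (Moser, 1964), run along a hierarchy of time scales like that of Freidlin and Wentzell (1984). We cannot assume that the scales are separated, and we must keep track of periodicity.

The flux is a circulation, so it is a sum of at most $d^2$ weighted simple directed cycles, loops included. Fix such a decomposition. For each $x$, fix a cycle $\gamma_x$ through $x$ of weight at least $\pi(x)/d^2$, and write $|\gamma_x|$ for its length.

Two states are *$\theta$-connected* if they are equal or joined by a chain of intersecting cycles of weight at least $\theta$. The equivalence classes are the *$\theta$-components*. The *lifetime* $L(x)$ is the least $L$ such that $x$ is $\pi(x)/L$-connected to a heavier state. The heaviest state has lifetime $\infty$.

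If $\gamma_x$ meets $\gamma_y$ and $y$ is heavier than $x$, then $L(x)\le d^2$. The cycles $\gamma_x$ with $L(x)>d^2$ are therefore disjoint, and
$$\sum_{x:\,L(x)>d^2}|\gamma_x|\le d.\tag{2}$$

To record time modulo $\ell$, we use *nodes* $v=(z,b)\in\mathscr X\times\mathbb Z_\ell$, and say that $v$ lies *over* $z$. We put $\pi(v):=\pi(z)$. We let $\mu_t(v):=\mu_t(z)$ and $r_t(v):=r_t(z)$ if $t\equiv b \pmod \ell$, and let both be zero otherwise.

An edge $z\to z'$ lifts to the edges $(z,b)\to(z',b+1)$. A cycle $\gamma$ lifts to $\gcd(\ell,|\gamma|)$ disjoint cycles of the same weight, and these define $\theta$-components of nodes. Each such component projects onto a whole $\theta$-component of states. Shifts of $b$ permute the components.

For a set $S$ of nodes, let $c(S)$ be the largest weight of a lifted cycle that meets both $S$ and its complement, or zero if there is none. Thus $c(S)<\theta$ exactly when $S$ is a union of $\theta$-components.

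**Definition 9** (Low stretch). *We call $(x,\ell,N,\alpha)$ a low stretch if there are a residue $b$ and an interval of $N$ consecutive times such that $r_t(x)\le\alpha$ for all $t\equiv b\pmod\ell$ in that interval.*

### 4.3 Extending a low stretch

Put $\Lambda:=\lceil d\kappa\rceil^{5d}$.

**Lemma 10** (Extension Lemma). *Let $(x,\ell,N,\alpha)$ be a low stretch, with $\ell\le d$ and $N$ a positive multiple of $d^2$. For every integer $N'\ge N$ there is a low stretch $(x',\ell',N',\alpha')$, whose interval ends where the old one begins, such that:*

- *(a) $x'$ equals $x$ or is heavier, $L(x')>\Lambda N'$, and $\ell'$ divides both $\ell$ and $|\gamma_{x'}|$;*
- *(b) $(x',\ell')=(x,\ell)$ if and only if the $\pi(x)/(\Lambda N')$-component of a node over $x$ contains no other node over $x$ and no node over a heavier state;*
- *(c) $\alpha'=\Lambda^{1+\ell^*}(\Lambda N'/N)^{\omega}\,\alpha$, where $\ell^*:=1$ if $(x',\ell')=(x,\ell)$, $\ell^*:=\ell$ otherwise, and*
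$$\omega:=\ell\,I_{\{\ell'<\ell\}}+\sum_{z:\,N<L(z)\le\Lambda N'}|\gamma_z|.$$

*Proof.* **Step 1: growing a set of nodes.** We proceed greedily, as in Prim's (1957) algorithm. Start with $v_1:=(x,b)$. Given $S_i:=\{v_1,\dots,v_i\}$, put $c_i:=c(S_i)$, and stop if
$$c_i<\max_{j\le i}\pi(v_j)/(\Lambda N').$$
Otherwise take a lifted cycle of weight $c_i$ that crosses the boundary of $S_i$, and let $v_{i+1}$ be the tail of one of its edges entering $S_i$. The procedure stops at some $m\le d\ell\le d^2$.

Let $x'$ be the heaviest state under $S_m$, and let $v^*$ be the first node over $x'$. Put $\theta':=\pi(x')/(\Lambda N')$. The $\theta'$-component $C'$ of $v^*$ lies in $S_m$, so $L(x')>\Lambda N'$. The shifts that preserve $C'$ form a subgroup $\ell'\mathbb Z_\ell$, with $\ell'$ dividing $\ell$. This subgroup contains $|\gamma_{x'}|$, because $\gamma_{x'}$ has weight at least $\theta'$. This proves (a).

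Until a heavier state appears, the procedure stays inside the component described in (b), and it stops only when that component is exhausted. This proves (b). If $(x',\ell')=(x,\ell)$, then $S_m=C'$ has at most one node over each state. In every case, therefore, $m\le d\ell^*$.

We need one more property:
$$\text{if } c_i\ge\theta \text{ for all } j\le i<m, \text{ then } v_j \text{ is } \theta\text{-connected to } v_m.\tag{3}$$
Indeed, let $i_0<j$ be the last index with $c_{i_0}<\theta$, or zero if there is none. No cycle of weight at least $\theta$ leaves $S_{i_0}$. By induction, $v_{i_0+1},\dots,v_m$ then lie in a single $\theta$-component.

By the stopping rule, (3) applies to $v_j$ with $\theta=\pi(v_j)/(\Lambda N')$, and to $v^*$ with $\theta'\ge\theta$. Hence
$$\text{every } v_j \text{ is } \pi(v_j)/(\Lambda N')\text{-connected to } v^*.\tag{4}$$

**Step 2: balancing mass.** Put $\Delta:=N/d^2$, and let $W_i$ consist of the first $(m+1-i)\Delta$ times of the given interval. Define
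$$a_i:=\frac1\Delta\sum_{t\in W_i}r_t(v_i),\qquad u_i:=\frac{\pi(v_i)}N,\qquad u^*:=\frac{\pi(x')}N.$$
Then $a_1\le d^2\alpha$.

Let $i<m$. In the step from $t$ to $t+1$, the mass that enters $S_i$ is at least $\kappa^{-1}c_ir_t(v_{i+1})$. The mass that leaves is at most $\kappa d^2c_i\sum_{j\le i}r_t(v_j)$. From the start of the interval up to a time $s$, the total inflow is at most the total outflow plus $\mu_s(S_i)$. Averaging this over $s\in W_i\setminus W_{i+1}$ gives
$$\kappa^{-1}c_ia_{i+1}\le\sum_{j\le i}a_j\big(\kappa d^2c_i+d^2u_j\big).$$
With $B:=2\kappa^2d^4$, which satisfies $B^d\le\Lambda$, it follows that
$$a_{i+1}\le B\max_{j\le i}\,a_j\max\{1,u_j/c_i\}.$$
So for each $p\le m$ there are indices $1=j_0<\dots<j_n=p$ with
$$a_p\le B^ma_1\prod_{g<n}\max\{1,\,u_{j_g}/c_{j_{g+1}-1}\}.$$
Call this product $\Pi$. Writing each logarithm as an integral, we have
$$\log\frac{u_p\Pi}{u^*}=\int_0^{u^*}\Big(\#\{g<n:c_{j_{g+1}-1}<\theta\le u_{j_g}\}+I_{\{\theta\le u_p\}}-1\Big)\frac{d\theta}\theta .$$

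Whenever $g$ is counted, $S_{j_{g+1}-1}$ is a union of $\theta$-components that separates $v_{j_g}$ from $v_{j_{g+1}},\dots,v_{j_n}$. The counted nodes $v_{j_g}$ and the node $v_p$ thus lie in distinct $\theta$-components. Hence the integrand is at most $k(\theta)$, defined as the number of $\theta$-components, other than that of $v^*$, that contain some $v_j$ with $u_j\ge\theta$.

**Step 3: counting components.** Let $C$ be a component counted by $k(\theta)$, with $v_j\in C$ and $u_j\ge\theta$. We first check that $C\subseteq S_m$. If $\theta>\theta'$, this holds because $c_m<\theta$. If $\theta\le\theta'$, then $v_m$ is $\theta$-connected to $v^*$, so $v_m\notin C$. By (3), some $i$ with $j\le i<m$ then has $c_i<\theta$, and $C\subseteq S_i$.

Let $z$ be the heaviest state under $C$. By (4), and since $u_j\ge\theta$,
$$\frac{\pi(z)}{\Lambda N'}<\theta\le\frac{\pi(z)}N.\tag{5}$$
The state $z$ is not $\theta$-connected to a heavier one, so $L(z)>N$. There are two cases.

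- If $z\ne x'$, then (4) gives $L(z)\le\Lambda N'$. The cycle $\gamma_z$ has weight at least $\theta$, so at most $|\gamma_z|$ components contain a node over $z$.
- If $z=x'$, then by (4) the node of $C$ over $x'$ is a second such node in $C'$. Hence $\ell'<\ell$. There are at most $\ell$ such components.

For each $z$, the range (5) has logarithmic length $\log(\Lambda N'/N)$. Therefore $\int_0^{u^*} k(\theta)\,d\theta/\theta\le\omega\log(\Lambda N'/N)$. Combining this with Step 2 gives
$$\frac1\Delta\sum_{t\in W_m}\mu_t(S_m)\le\sum_{p\le m}\pi(v_p)a_p\le d^4\Lambda^{\ell^*}(\Lambda N'/N)^\omega\,\alpha\,\pi(x').\tag{6}$$

**Step 4: going back in time.** Consider the interval of $N'$ times that ends where the old interval begins. Take any $t'$ in it with $(x',t'\bmod\ell)\in C'$. This condition specifies one residue class modulo $\ell'$.

Start the perturbed chain in $x'$ at time $t'$. To leave $C'$, its lift must use an edge of flux less than $d^2\theta'$. By Lemma 2, the expected number of uses of such edges in $2N'$ steps is at most
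$$d^2\cdot\kappa d^2\theta'\cdot\kappa^{2(d-1)}\frac{2N'}{\pi(x')}=\frac{2d^4\kappa^{2d-1}}\Lambda\le\frac12 .$$
Hence $\mu_t(S_m)\ge\frac12\mu_{t'}(x')$ for all $t\in W_m$. Since $2d^4\le\Lambda$, inequality (6) gives $r_{t'}(x')\le\alpha'$. ∎

### 4.4 The lower bound

*Proof of part 1 of Theorem 3.* The upper bound follows from Proposition 8. For the lower bound, fix $t$ and $y$.

For each $z$, choose a predecessor $\phi(z)$ with $c(\phi(z),z)\ge\pi(z)/d$. Then $r_{s-1}(\phi(z))\le d\kappa\,r_s(z)$ for all $s$. The state $\phi^d(y)$ lies on a cycle of $\phi$, of some length $\ell_0\le d$. So
$$\big(\phi^d(y),\ \ell_0,\ d^2,\ (d\kappa)^{d+d^2}r_t(y)\big)$$
is a low stretch. Its level is at most $\Lambda^dr_t(y)$.

We extend it repeatedly, using lengths of the form $d^2\Lambda^n$. Call an extension *quiet* if $(x',\ell')=(x,\ell)$ and $\omega=0$. A quiet extension multiplies $\alpha$ by $\Lambda^2$, however long it is. From a stretch of length $N$ we proceed as follows.

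- If the extension to $\Lambda N$ is not quiet, perform it.
- If it is quiet and there is a longest quiet extension, perform the longest one.
- If arbitrarily long extensions are quiet, perform one whose interval contains $d$ negative times, and stop.

In the second case, the next extension is not quiet. This is because the criterion in (b) does not depend on $N$, and any newly encountered lifetime lies in $(\Lambda N',\Lambda^2N']$.

We now count. Each lifetime lies in $(N,\Lambda^2N]$ for at most two of our lengths $N$. Each of $x$ and $\ell$ changes fewer than $d$ times. So at most $4d$ extensions are not quiet, and the process stops after at most $8d+1$ extensions.

The sum of $\ell$ over the extensions with $\ell'<\ell$ is at most $2d$, because each of them at least halves $\ell$. If $\ell'=\ell$ and $x'\ne x$, then $\ell\le|\gamma_{x'}|$ by (a). These states $x'$ are distinct and have lifetimes above $d^2$, so by (2) such extensions contribute at most $d$. Using (2) once more for $\omega$, we obtain
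$$\sum(1+\ell^*)\le2(8d+1)+3d,\qquad\sum\omega\le2d+2d.$$

Whenever $\omega>0$ we have $\Lambda N'/N=\Lambda^2$. The final level is therefore at most $\Lambda^{27d+2}\Lambda^dr_t(y)\le\Lambda^{29d}r_t(y)$. The final stretch constrains the density at a negative time, where it equals one. Hence
$$r_t(y)\ge\Lambda^{-29d}\ge(d\kappa)^{-290d^2}.\qquad∎$$

## 5 Examples

### 5.1 A pump with many stages

A constant perturbation can exploit a long path only once. A time-varying one can exploit the same path on every time scale.

**Proposition 11** (Sharpness). *Let $d\ge4$, $\kappa>1$, $\delta>0$, and $g:=2\lfloor(d-2)^2/4\rfloor$. There are a regular reversible $P$ on $d$ states and a state $y$ such that the imprecise Markov chain consisting of all $\kappa$-close rows satisfies*
$$\overline E_\infty(\{y\})\ge(1-\delta)\kappa^{g}\pi(y),\qquad\underline E_\infty(\{y\})\le(1+\delta)\kappa^{-g}\pi(y).$$

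*Proof.* Put $a:=\lfloor(d-2)/2\rfloor$ and $b:=\lceil(d-2)/2\rceil$. Take a path with $a$ edges, with the same small transition probability in both directions on each edge. Attach *tanks* $z_0=y,z_1,\dots,z_b$ alternately to its two ends. Tank $z_j$ is entered with probability $p_j$ and left with probability $\eta_jp_j$, where $\eta_j\le1$. The remaining probability in each row goes to a loop.

To *tilt* the path towards one end, multiply its transition probabilities in that direction by $\kappa$ and the others by $\kappa^{-1}$, and adjust the loops. If all probabilities off the diagonal are small enough, the result is $\kappa$-close to the original. By detailed balance, tilting changes the ratio of the stationary probabilities of the two ends by $G:=\kappa^{2a}$.

Let $\pi_j$ be the stationary distribution when only $z_0,\dots,z_j$ are present. We show by induction that, for any required accuracy, the parameters can be chosen so that two things hold. First, $\pi_j(z_j)$ is close to one. Second, for either sign, some finite sequence of tilted and untilted steps takes every initial distribution to one that gives $y$ a probability close in ratio to $G^{\pm j}\pi_j(y)$.

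For $j=0$, take $\eta_0$ small and run the untilted chain.

For the inductive step, let $A$ be the old state set and let $M$ bound the lengths of the two old sequences. The distribution $\pi_j$ does not depend on $p_j$. Conditioned on $A$ it equals $\pi_{j-1}$, and $\pi_j(A)\to0$ as $\eta_j\to0$. Nearly all of $\pi_{j-1}$ sits on $z_{j-1}$, at the end opposite to $z_j$. So for small $\eta_j$ and sufficient previous accuracy, the two tilts give $A$ stationary probabilities close in ratio to $G^{\pm1}\pi_j(A)$.

Run the appropriate tilted chain until it is nearly stationary, and then run the old sequence. During the old sequence, the edge to $z_j$ is crossed with probability at most $Mp_j$, which is negligible for small $p_j$. The final probability of $y$ is thus close in ratio to
$$G^{\pm1}\pi_j(A)\cdot G^{\pm(j-1)}\pi_{j-1}(y)=G^{\pm j}\pi_j(y).$$

Take $j=b$, so that $G^b=\kappa^g$. The two sequences work from every initial distribution, so the invariance of $\overline E_\infty$ gives both inequalities. ∎

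### 5.2 The role of the hypotheses

**Example 5.1** (Additive imprecision). De Cooman et al. (2008, Example 5.1) contaminate the deterministic cycle on two states with a vacuous model of weight $\varepsilon$. They find that $\overline E_\infty(h)=\max h$ for every $\varepsilon>0$. So Theorem 3 has no analogue for additive errors. ♦

**Example 5.2** (A time-varying nominal chain). The following construction is familiar from the coin problem (Brody and Verbin, 2010). A three-state chain with time-dependent matrices can read $2^n$ blocks of $n$ coin tosses, and record whether some block consisted of heads only. For a fair coin, the probability that no block did tends to $1/e$. For any fixed bias towards heads, it tends to zero. So it is essential that the nominal matrix is constant in time. ♦

## 6 Conclusions

Letting transition probabilities vary at every step is what makes backwards recursion possible for imprecise Markov chains. Theorem 3 bounds what this costs in precision. The limit lower and upper probabilities of every event, however rare, stay within a factor of the stationary probability of any one compatible Markov chain. That factor depends only on the number of states and on the largest ratio between upper and lower transition probabilities.

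We have not determined the worst case for all parameters. Corollary 4 gives its order for $\kappa-1\le1/(68d^2)$ and for $\kappa\ge d$, and gives it up to a factor $\log d$ for $2\le\kappa\le d$. For the remaining values, our lower and upper estimates are further apart. We conjecture that $\Gamma(d,\kappa)=\Theta(d^2\log\kappa)$ throughout. We have also made no attempt to optimise the numerical constants.
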